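# A One-Inequality Convergence Proof for the Modified Newton Algorithm for Generalized Eigendecomposition

Claude

*Autonomous unpublished manuscript*

We give a short proof of the convergence theorem of Yang, Yang, Xi, Guo, and Sheng for the differential equation of their modified Newton algorithm. The assumptions are theirs: the matrix pencil is fixed and Hermitian positive definite, its largest generalized eigenvalue is simple, and the initial vector has a nonzero principal component. We divide the squared distance to the principal eigenvector by the component along that eigenvector, and show that one modified Newton step reduces this quotient by at least a fixed factor. Since the quotient is convex, the theorem follows without treating direction and length separately. The same inequality gives an explicit exponential error bound and the convergence of the deterministic discrete iteration.

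## 1. INTRODUCTION

Many problems in signal processing, including discriminant analysis and the design of linear receivers, ask for a vector that maximizes a ratio of two quadratic forms. Let $\mathbf R_y$ and $\mathbf R_x$ be Hermitian positive-definite matrices of order $M$. The pencil $(\mathbf R_y,\mathbf R_x)$ has generalized eigenvalues $\lambda_1\ge\cdots\ge\lambda_M>0$ and a basis of generalized eigenvectors with

$$
\mathbf R_y\mathbf u_i=\lambda_i\mathbf R_x\mathbf u_i,\qquad \mathbf u_i^H\mathbf R_x\mathbf u_j=\delta_{ij}. \tag{1}
$$

The vector sought is the principal generalized eigenvector $\mathbf u_1$.

Several authors compute it by unconstrained minimization. Variational principles of this kind were developed by Auchmuty [1] and by Mongeau and Torki [2], and recently used for pencils by Liu and Xia [3]. Yang et al. [4] derive a modified Newton algorithm from a logarithmic cost function. Their convergence theorem [4, Theorem 3] states that the associated ordinary differential equation (ODE) reaches a normalized principal eigenvector from every initial vector with a nonzero principal component. Their proof, the only one known to us, first treats the direction of the weight vector and then studies its length through a limiting scalar equation. Joining these two stages requires further estimates, which we discuss in Section 4. Nguyen and Yamada [5] analyze related quasi-Newton algorithms in discrete time, but those algorithms contain an explicit normalization. For the power method, the tangent of the angle to $\mathbf u_1$ is the classical error measure [6], and Daskalakis et al. [7] construct a metric in which that method is a contraction. These two tools concern the direction alone.

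In this paper, we control direction, length, and phase with one convex function. The theorem of [4] then reduces to one algebraic inequality, whose proof needs only the triangle inequality and the inequality of arithmetic and geometric means. No result of [4] is assumed. For completeness, we also prove its description of the stationary points of the cost function. Both theorems keep their original numbers.

Section 2 recalls the algorithm. Section 3 introduces the convex function and states the results. Section 4 compares the two convergence proofs, and Section 5 concludes. The theorems are proved in the appendices.

## 2. MODIFIED NEWTON ALGORITHM FOR GENERALIZED EIGENDECOMPOSITION

In the multicarrier DS-CDMA receiver of [4], $\mathbf R_x$ and $\mathbf R_y$ are the covariance matrices of the received signal before and after despreading, and $\mathbf u_1$ maximizes the signal-to-interference-plus-noise ratio. To find it, one minimizes

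$$
J(\mathbf w)=\mathbf w^H\mathbf R_x\mathbf w-\ln(\mathbf w^H\mathbf R_y\mathbf w),\qquad \mathbf w\in\mathbb C^M\setminus\{\mathbf 0\}. \tag{2}
$$

A Newton step with a positive-definite substitute for the Hessian gives the rule $\mathbf w[n+1]=T(\mathbf w[n])$, where [4, (27)]

$$
T(\mathbf w)=\frac{2(\mathbf w^H\mathbf R_y\mathbf w)\,\mathbf R_x^{-1}\mathbf R_y\mathbf w}{(\mathbf w^H\mathbf R_y\mathbf w)^2+\mathbf w^H\mathbf R_y\mathbf R_x^{-1}\mathbf R_y\mathbf w}. \tag{3}
$$

We take (3) as a definition. The associated ODE [4, (38)] is

$$
\frac{d\mathbf w}{dt}=T(\mathbf w)-\mathbf w. \tag{4}
$$

As in the theorems of [4], the two matrices are fixed. We make no claim about the adaptive implementation that replaces them with running estimates.

## 3. ANALYSIS OF THE MODIFIED NEWTON ALGORITHM

### 3.1. Normalized problem and stationary points

Throughout, inner products and norms are those defined by $\mathbf R_x$. We write

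$$
\langle\mathbf v,\mathbf w\rangle=\mathbf v^H\mathbf R_x\mathbf w,\qquad
\|\mathbf w\|^2=\langle\mathbf w,\mathbf w\rangle,\qquad
\mathbf A=\lambda_1^{-1}\mathbf R_x^{-1}\mathbf R_y,\qquad
\rho=\frac{\lambda_2}{\lambda_1}, \tag{5}
$$

with $\rho=0$ if $M=1$. The operator $\mathbf A$ is self-adjoint for this inner product. Its orthonormal eigenvectors are the $\mathbf u_i$, with eigenvalues $\lambda_i/\lambda_1\in(0,1]$.

**Theorem 1.** *Suppose that $\lambda_1$ is simple. The stationary points of $J$ are exactly the generalized eigenvectors of norm one. The global minimizers are exactly the vectors $\gamma\mathbf u_1$ with $|\gamma|=1$, and all other stationary points are saddle points.*

*Proof.* See Appendix A. □

Results of this type are standard [1–3], and we claim no new idea for this one. The convergence proof does not use it.

### 3.2. A convex error function

Put $q=\langle\mathbf w,\mathbf A\mathbf w\rangle$. Dividing the numerator and denominator of (3) by $2\lambda_1^2q$ gives

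$$
T(\mathbf w)=\frac{\mathbf A\mathbf w}{h},\qquad h=\frac12\left(q+\frac{\|\mathbf A\mathbf w\|^2}{q}\right). \tag{6}
$$

Thus $h$ is the arithmetic mean of two numbers whose geometric mean is $\|\mathbf A\mathbf w\|$. Also $\|\mathbf A\mathbf w\|^2\le q\le\|\mathbf w\|^2$, because the eigenvalues of $\mathbf A$ lie in $(0,1]$. Hence

$$
\|\mathbf A\mathbf w\|\le h\le\frac{1+\|\mathbf w\|^2}{2}. \tag{7}
$$

These are the only bounds on $h$ that we need.

For a principal eigenvector $\mathbf u=\gamma\mathbf u_1$ with $|\gamma|=1$, define

$$
\Omega=\{\mathbf w:\langle\mathbf u,\mathbf w\rangle\text{ is real and positive}\},\qquad
V(\mathbf w)=\frac{\|\mathbf w-\mathbf u\|^2}{\langle\mathbf u,\mathbf w\rangle}\quad(\mathbf w\in\Omega). \tag{8}
$$

The set $\Omega$ is an open half-space of the real vector space $L=\{\mathbf w:\langle\mathbf u,\mathbf w\rangle\in\mathbb R\}$. Every vector with a nonzero principal component belongs to $\Omega$ for exactly one choice of $\gamma$.

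*Remark 2.* Division by $\langle\mathbf u,\mathbf w\rangle$ is borrowed from the analysis of the power method [6, 7]. Unlike the tangent of the angle, however, $V$ also detects an error in length. The function itself is familiar. It is the quadratic-over-linear function of convex analysis [8], and $1+V/2$ is the hyperbolic cosine of the distance from $\mathbf w$ to $\mathbf u$ in the half-space model of hyperbolic geometry. Our contribution is the observation that $T$ contracts it.

### 3.3. Convergence analysis

**Theorem 3.** *Suppose that $\lambda_1$ is simple and that $\mathbf u_1^H\mathbf R_x\mathbf w(0)\ne0$. In (8), choose*

$$
\gamma=\frac{\mathbf u_1^H\mathbf R_x\mathbf w(0)}{|\mathbf u_1^H\mathbf R_x\mathbf w(0)|}, \tag{9}
$$

*so that $\mathbf w(0)\in\Omega$. Then $T$ maps $\Omega$ into itself, and*

$$
V(T(\mathbf w))\le\frac{1+\rho}{2}\,V(\mathbf w)\qquad(\mathbf w\in\Omega). \tag{10}
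$$

*The solution of (4) exists for all $t\ge0$, remains in $\Omega$, and satisfies*

$$
\|\mathbf w(t)-\gamma\mathbf u_1\|\le\varepsilon(t)+\sqrt{\varepsilon(t)},\qquad
\varepsilon(t)=V(\mathbf w(0))\,e^{-(1-\rho)t/2}. \tag{11}
$$

*In particular, $\mathbf w(t)\to\gamma\mathbf u_1$ and $\mathbf w^H(t)\mathbf R_y\mathbf w(t)\to\lambda_1$. The equilibrium $\gamma\mathbf u_1$ is Lyapunov stable in $\mathbb C^M$ and globally asymptotically stable in $\Omega$.*

*Proof.* See Appendix B. □

This is the global asymptotic stability of $(\lambda_1,\gamma\mathbf u_1)$ asserted in [4], with the phase identified and a rate added. Here, as there, $\gamma$ must depend on the initial vector, since every point of the circle $\{\gamma\mathbf u_1:|\gamma|=1\}$ is an equilibrium.

Inequality (10) also covers the discrete rule, with or without damping.

**Corollary 4.** *Under the assumptions of Theorem 3, let $\mathbf w[0]=\mathbf w(0)$ and $\mathbf w[n+1]=(1-\eta_n)\mathbf w[n]+\eta_nT(\mathbf w[n])$, where $0\le\eta_n\le1$. Then*

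$$
V(\mathbf w[n])\le V(\mathbf w[0])\prod_{k=0}^{n-1}\left(1-\frac{1-\rho}{2}\,\eta_k\right). \tag{12}
$$

*Hence $\mathbf w[n]\to\gamma\mathbf u_1$ whenever $\sum_n\eta_n=\infty$. This includes the undamped rule $\eta_n=1$.*

*Proof.* The set $\Omega$ is convex, and $V$ is convex by (B.3). Thus (10) gives (12) by induction. Convergence follows from (B.5). □

## 4. COMPARISON WITH THE EARLIER PROOF

The proof in [4, Appendix B] writes $\mathbf w(t)=\sum_i\alpha_i(t)\mathbf u_i$ and proceeds in three stages.

1. The ratios $\theta_l=\alpha_l/\alpha_1$ are shown to satisfy $\dot\theta_l=-(\lambda_1-\lambda_l)\kappa(t)\theta_l$, where $\kappa(t)>0$ depends on the trajectory. From this it is inferred that $\alpha_l\to0$ for $l\ge2$.
2. The equation for $\alpha_1$ is replaced by its limit, in which the other coordinates are zero.
3. A Lyapunov function for the limiting equation gives $|\alpha_1|\to1$.

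This plan can be completed, but it needs estimates that are not supplied there. The solution must exist for all time. The first stage needs $\int_0^\infty\kappa(t)\,dt=\infty$, which positivity alone does not give, and an upper bound on $|\alpha_1|$. The second needs control of the discarded terms, which in general vanish at no finite time. Finally, stability of the scalar equation has to be transferred to the full system.

The present proof has no coordinate equations, no trajectory-dependent rate, and no limiting system. The three stages are replaced by the single chain of inequalities (B.2). Convexity turns it into a linear differential inequality with a constant coefficient, from which global existence, convergence, and stability are all read off.

We have not optimized the exponent in (11), and we do not claim that it is sharp.

## 5. CONCLUSIONS

For a fixed Hermitian positive-definite pencil with a simple largest eigenvalue, one modified Newton step multiplies the convex function (8) by at most $(1+\lambda_2/\lambda_1)/2$. This proves the convergence theorem of [4] under its original assumptions. It also gives explicit error bounds for the ODE and for the deterministic iteration, from every initial vector with a nonzero principal component.

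## APPENDICES

## A. PROOF OF THEOREM 1

*Proof.* We have $J(\mathbf w)=\|\mathbf w\|^2-\ln q-\ln\lambda_1$, whose derivative in the direction $\mathbf d$ is $2\operatorname{Re}\langle\mathbf w-\mathbf A\mathbf w/q,\mathbf d\rangle$. So $\mathbf w$ is stationary exactly when $\mathbf A\mathbf w=q\mathbf w$. Taking the inner product with $\mathbf w$ shows that this forces $\|\mathbf w\|=1$. Conversely, every eigenvector of norm one satisfies this equation.

For $r>0$ and $\|\mathbf v\|=1$, the cost separates as

$$
J(r\mathbf v)=(r^2-2\ln r)-\ln\langle\mathbf v,\mathbf A\mathbf v\rangle-\ln\lambda_1. \tag{A.1}
$$

The first term is smallest exactly at $r=1$. Also $\langle\mathbf v,\mathbf A\mathbf v\rangle\le1$, with equality exactly when $\mathbf v=\gamma\mathbf u_1$ and $|\gamma|=1$. This identifies the global minimizers.

Any other stationary point $\mathbf v$ satisfies $\mathbf A\mathbf v=\mu\mathbf v$ with $0<\mu<1$, and is orthogonal to $\mathbf u_1$. The second derivative of $J(r\mathbf v)$ at $r=1$ is $4>0$. On the other hand,

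$$
J(\mathbf v\cos\phi+\mathbf u_1\sin\phi)=1-\ln\lambda_1-\ln\bigl(\mu+(1-\mu)\sin^2\phi\bigr) \tag{A.2}
$$

has second derivative $-2(1-\mu)/\mu<0$ at $\phi=0$. Hence $\mathbf v$ is a saddle point. □

## B. PROOF OF THEOREM 3

*Proof.* Let $\mathbf w\in\Omega$, and put $a=\langle\mathbf u,\mathbf w\rangle$ and $g=(1+\|\mathbf w\|^2)/2$, so that $\|\mathbf w-\mathbf u\|^2=2(g-a)$. By (6), $\langle\mathbf u,T(\mathbf w)\rangle=a/h>0$, so $T(\mathbf w)\in\Omega$.

Lowering the eigenvalue $1$ of $\mathbf A$ to $\rho$ gives an operator of norm $\rho$. Thus $\|\mathbf A\mathbf w-(1-\rho)a\mathbf u\|\le\rho\|\mathbf w\|\le\rho g$, and the triangle inequality gives

$$
\|\mathbf A\mathbf w\|-a\le\rho(g-a). \tag{B.1}
$$

Since $\|\mathbf A\mathbf w\|\le h\le g$ by (7),

$$
\begin{aligned}
a\,V(T(\mathbf w))&=h\left\|\frac{\mathbf A\mathbf w}{h}-\mathbf u\right\|^2=h+\frac{\|\mathbf A\mathbf w\|^2}{h}-2a\\
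&\le(g-a)+(\|\mathbf A\mathbf w\|-a)\le(1+\rho)(g-a)=\frac{1+\rho}{2}\,a\,V(\mathbf w).
\end{aligned} \tag{B.2}
$$

This proves (10).

Next, $V$ is convex, and its sublevel sets are balls. Indeed, for $\mathbf v\in\Omega$ and $b=\langle\mathbf u,\mathbf v\rangle$, the quotient rule gives

$$
V(\mathbf v)-V(\mathbf w)-V'(\mathbf w)(\mathbf v-\mathbf w)=b\left\|\frac{\mathbf v-\mathbf u}{b}-\frac{\mathbf w-\mathbf u}{a}\right\|^2\ge0, \tag{B.3}
$$

where $V'$ is the real derivative on $L$. For $c\ge0$, the condition $V(\mathbf w)\le c$ reads $1+\|\mathbf w\|^2\le(2+c)a$, which by itself forces $a>0$. Completing the square yields

$$
\{\mathbf w\in\Omega:V(\mathbf w)\le c\}=\left\{\mathbf w\in L:\left\|\mathbf w-\left(1+\tfrac c2\right)\mathbf u\right\|^2\le c+\tfrac{c^2}{4}\right\}. \tag{B.4}
$$

This set is compact, and on it

$$
\|\mathbf w-\mathbf u\|\le\tfrac c2+\sqrt{c+\tfrac{c^2}{4}}\le c+\sqrt c. \tag{B.5}
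$$

The right-hand side of (4) is smooth away from $\mathbf 0$ and maps $\Omega$ into $L$. Its unique solution can therefore be constructed in the open subset $\Omega$ of $L$. For as long as it exists there, (B.3) with $\mathbf v=T(\mathbf w)$ and (10) give

$$
\frac{d}{dt}V(\mathbf w)=V'(\mathbf w)\bigl(T(\mathbf w)-\mathbf w\bigr)\le V(T(\mathbf w))-V(\mathbf w)\le-\frac{1-\rho}{2}\,V(\mathbf w). \tag{B.6}
$$

Hence $V(\mathbf w(t))\le\varepsilon(t)$. The solution stays in a compact subset (B.4) of $\Omega$, so it exists for all $t\ge0$, and (B.5) gives (11). Since $\rho<1$, it follows that $\mathbf w(t)\to\mathbf u$ and $\mathbf w^H(t)\mathbf R_y\mathbf w(t)\to\mathbf u^H\mathbf R_y\mathbf u=\lambda_1$.

Finally, every $\gamma_*\mathbf u_1$ with $|\gamma_*|=1$ is an equilibrium by (6). If $\mathbf w(0)\to\gamma_*\mathbf u_1$ in $\mathbb C^M$, then $\gamma\to\gamma_*$ and $\varepsilon(0)\to0$ by (8) and (9). So (11) gives $\sup_{t\ge0}\|\mathbf w(t)-\gamma_*\mathbf u_1\|\to0$, which is Lyapunov stability. Together with convergence from every point of $\Omega$, this is global asymptotic stability in $\Omega$. □

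## REFERENCES

[1] G. Auchmuty, "Unconstrained variational principles for eigenvalues of real symmetric matrices," *SIAM Journal on Mathematical Analysis*, vol. 20, no. 5, pp. 1186–1207, 1989.

[2] M. Mongeau and M. Torki, "Computing eigenelements of real symmetric matrices via optimization," *Computational Optimization and Applications*, vol. 29, pp. 263–287, 2004.

[3] X. Liu and Y. Xia, "Split-Merge revisited: a scalable approach to generalized eigenvalue problems," arXiv:2507.02389, 2025.

[4] J. Yang, F. Yang, H.-S. Xi, W. Guo, and Y. Sheng, "Robust adaptive modified Newton algorithm for generalized eigendecomposition and its application," *EURASIP Journal on Advances in Signal Processing*, 2007.

[5] T. D. Nguyen and I. Yamada, "Adaptive generalized eigen-pair extraction by a combination of normalization and quasi-Newton algorithm," IEICE Technical Report EA2012-6, SIP2012-6, SP2012-6, 2012.

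[6] B. N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, Philadelphia, Pa, USA, 1998.

[7] C. Daskalakis, C. Tzamos, and M. Zampetakis, "A converse to Banach's fixed point theorem and its CLS completeness," arXiv:1702.07339, 2017, Section 4.

[8] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, Cambridge, UK, 2004.
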